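# Optimal quantum algorithms for Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $s$-sparse matrix with non-zero singular values in $[1/\kappa,1]$, let $b$ be a unit vector, and let $x^*=A^+b$. Liu and Zhang prepare a state approximating $x^*$ and estimate $\|x^*\|^2$, to precision $\epsilon$, with $\tilde O(s\kappa^3/\epsilon^2)$ queries. We show that the query complexity of their problem is $\Theta(\sqrt s\,\kappa^2/\epsilon)$.

More generally, we determine how the complexity depends on the residual. If $\|b-Ax^*\|\le\tau\|x^*\|$, then preparing the solution state takes $\Theta(\sqrt s\,\kappa(\kappa\tau+\log(1/\epsilon)))$ queries, and estimating $\|x^*\|^2$ to relative error $\epsilon$ takes $\Theta(\sqrt s\,\kappa(1+\kappa\tau)/\epsilon)$. The recent optimal bound for linear systems is the case $\tau=0$ of the first statement. The algorithms are gate-efficient and allow any rank. Given a rough estimate of $\|x^*\|$, the number of preparations of $b$ can be made optimal at the same time. The lower bounds show that the quadratic dependence on $\kappa$ is unavoidable even when $b$ has constant overlap with the column space.

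**Keywords** least squares regression, quantum query complexity, transducers

## 1 Introduction

**Quantum algorithms for linear systems.** Harrow, Hassidim and Lloyd [HHL09] showed how to prepare a state proportional to $A^{-1}b$ in time logarithmic in the dimension, when $A$ is sparse and well conditioned. The query complexity of this task is now known. Costa et al. [CAS+22] obtained $O(s\kappa\log(1/\epsilon))$, and Dalzell [Dal24] reached the same bound by reflecting about the kernel of an enlarged matrix. Bravo-Prieto, Harrow and Kothari [BHK26] then proved that the answer is $\Theta(\sqrt s\,\kappa\log(1/\epsilon))$; see also [BRSL26][Pat26].

These results assume that $Ax=b$ has a solution. In regression it usually has none. In this paper we determine what this inconsistency costs.

**Least Squares Regression.** In least squares regression (LSR) we are given an $n\times p$ matrix $A$ and a vector $b$. The target is $x^*=A^+b$, the shortest minimizer of $\|Ax-b\|$, and the residual is $r=b-Ax^*$. We call $(A,b)$ an *$(s,\kappa)$-instance* if $\|b\|=1$, every row and column of $A$ has at most $s$ non-zero entries, and the non-zero singular values of $A$ lie in $[1/\kappa,1]$. Other norms of $b$ are handled by scaling.

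Improving on Wiebe, Braun and Lloyd [WBL12], Liu and Zhang [LZ17, Theorem 1] achieved the guarantee (1) below in time $O(s\kappa^3\epsilon^{-2}(\log(n+p)+\mathrm{polylog}(s,\kappa)))$. Later tools do better. The pseudoinverse of [GSLW19], applied to the block encoding of [BHK26], gives $\sqrt s\,\kappa^2/\epsilon$ queries times logarithmic factors in $\kappa$ and $1/\epsilon$. We remove these factors and prove a matching lower bound.

Throughout, $0<\epsilon\le1/2$. Lower bounds are for $s$, $\kappa$ and $1/\epsilon$ larger than absolute constants, in the worst case over the dimensions.

**Theorem 1.** *There is a quantum algorithm that, on every $(s,\kappa)$-instance and with probability at least $0.99$, outputs a state proportional to a vector $\tilde x$ and a number $\ell$ such that*
$$\|\tilde x-x^*\|\le\epsilon\max\{\|x^*\|,\|b\|\},\qquad \big|\ell-\|x^*\|^2\big|\le\epsilon(\|x^*\|^2+\|b\|^2).\tag{1}$$
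*It makes $O(\sqrt s\,\kappa^2/\epsilon)$ queries and takes time $O(\sqrt s\,\kappa^2\epsilon^{-1}(\log(n+p)+\mathrm{polylog}(s,\kappa,1/\epsilon)))$. Either output alone requires $\Omega(\sqrt s\,\kappa^2/\epsilon)$ queries to $A$.*

**The role of the residual.** In numerical analysis, the sensitivity of $x^*$ is governed by $\kappa+\kappa^2\|r\|/\|x^*\|$ rather than by $\kappa$ [Wed73]. The same quantity turns out to govern the quantum query complexity.

**Theorem 2.** *Let $\tau\ge0$ be given, and consider $(s,\kappa)$-instances with $\|r\|\le\tau\|x^*\|$.*

*(a) Suppose that an algorithm must report success with probability at least $0.99$, and that its output conditioned on success must be within trace distance $\epsilon$ of $x^*/\|x^*\|$. The query complexity of this task is*
$$\Theta\Big(\sqrt s\,\kappa\big(\kappa\tau+\log\tfrac1\epsilon\big)\Big).$$

*(b) The query complexity of outputting, with probability at least $0.99$, a number $\ell$ with $|\ell-\|x^*\|^2|\le\epsilon\|x^*\|^2$ is*
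$$\Theta\big(\sqrt s\,\kappa(1+\kappa\tau)/\epsilon\big).$$

*The upper bounds count queries to both $A$ and $b$, and the time is larger by a factor $O(\log(n+p)+\mathrm{polylog}(s,\kappa,1+\tau,1/\epsilon))$. The lower bounds count only queries to $A$.*

For comparison, write $\chi=1+\kappa\tau$. When $A$ has full column rank, one can run the solver of [BHK26] on the classical augmented system and then amplify. This costs $O(\sqrt s\,\kappa\chi\log(\chi/\epsilon))$, and part (a) replaces $\chi\log(\chi/\epsilon)$ by $\chi+\log(1/\epsilon)$. For consistent systems, Dalzell [Dal24] estimates the norm with $O(\kappa\epsilon^{-1}\log(1/\epsilon))$ block-encoding queries, one logarithm above his lower bound. Part (b) has no such factor. We know of no earlier lower bound that depends on the residual.

For invertible block-encoded matrices, Gao, Ji and Liu [GJL26] and Low [Low26] recently attained the optimal numbers of queries to $A$ and to $b$ simultaneously. We obtain this for sparse LSR, assuming a norm estimate as [GJL26] does.

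**Theorem 3.** *Suppose that a number $\xi\in[\|x^*\|,2\|x^*\|]$ is also given. Then tasks (a) and (b) can be solved with the numbers of queries to $A$ stated in Theorem 2, and with $O(\kappa/\|x^*\|)$ and $O(\kappa/(\epsilon\|x^*\|))$ queries to $b$, respectively.*

One might hope that the second factor of $\kappa$ is needed only when $b$ is almost orthogonal to the column space. This is not so.

**Corollary 4.** *Preparing the solution state to a small constant precision requires $\Omega(\sqrt s\,\kappa^2)$ queries, even if $A$ has full column rank and $\|AA^+b\|^2\ge1/2$.*

In particular, the cost $\tilde O(\kappa/\|AA^+b\|)$ stated for pseudoinverse state preparation in [CGJ19, Corollary 31] cannot hold for general inconsistent systems. The results there for consistent systems are not affected.

**Ridge regression and leverage scores.** Two other bounds of [LZ17] improve as well.

**Corollary 5.** *For $s$-sparse $A$ with $\|A\|\le1$ and $0<\lambda\le1$, the guarantee (1) for the minimizer of $\|Ax-b\|^2+\lambda\|x\|^2$ can be achieved with $O(\sqrt s/(\lambda\epsilon))$ queries. This is optimal for $\lambda\le1/16$. Any one leverage score of the matrix of an $(s,\kappa)$-instance can be estimated to additive error $\epsilon$ with $O(\sqrt s\,\kappa/\epsilon)$ queries.*

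**Techniques and related work.** We apply Dalzell's kernel reflection and norm search [Dal24] to Björck's augmented system [Bjö67]. This reduces LSR to many reflections about one kernel. Our main tool, Theorem 10, says that a circuit with $m$ such reflections costs only $O(\sqrt s\,\kappa(m+\log(1/\epsilon)))$ queries in total.

Its proof uses the transducers of Belovs, Jeffery and Yolcu [BJY24]. Exact transducers for reflecting about an intersection of subspaces appear in [ARZ26], and transducers remove similar logarithms from ground state preparation in [CGWZ26][JSWdW26]. The use of one variable per matrix entry, normalized separately, comes from [BHK26]. The passage from an analytic transfer function to a high-precision circuit is due to Low [Low26]. What we add is a transducer for the kernel of a sparse matrix of any rank, and a gap estimate that makes its transfer function analytic on a disc of the right size. For the lower bounds, we hide a search problem in defects of three-dimensional tori.

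## 2 Preliminaries

Norms are Euclidean or spectral. Entries may be complex, although the hard instances that we construct are real. For a subspace $\mathcal K$, let $\Pi_{\mathcal K}$ be the projector onto it and let $R_{\mathcal K}=2\Pi_{\mathcal K}-I$.

We use the standard sparse oracles, as in [BHK26]. For each row and each column, a location oracle lists in place $s$ distinct positions that include all the non-zero entries. (We pad $A$ with zeros so that $n,p\ge s$.) A value oracle returns $A_{ij}$, and a unitary $U_b$ prepares $b$. Inverse and controlled calls are allowed. Time counts queries and two-qubit gates. A circuit implements $U$ *with error $\delta$* if it maps every unit $\psi\otimes|0\rangle$ to within $\delta$ of $U\psi\otimes|0\rangle$.

In the next two theorems, $V$ is a circuit whose output has a recognizable "good" component of norm $a$.

**Theorem 6** ([BBHT98][BHMT02]). *Rounds of amplitude amplification multiply the good component by a scalar. If $1/m\le a\le1/2$ and the number of rounds is uniform in $\{0,\dots,m-1\}$, then a good outcome has probability at least $1/4$.*

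**Theorem 7** ([BHMT02]). *With $O(m)$ calls to $V$ and $V^\dagger$, one can estimate $a$, or $a^2$, to additive error $1/m$ with probability at least $1-10^{-4}$.*

**Theorem 8** ([BHK26, Theorem 10]). *On invertible $(s,\kappa)$-instances, the task of Theorem 2(a) requires $\Omega(\sqrt s\,\kappa\log(1/\epsilon))$ queries to $A$, even with success probability $1/2$.*

Our algorithms access matrices in the following form.

**Definition 1.** *For $\alpha\ge1$, an $\alpha$-factorization of $M$ consists of isometries $T,T'$ into a common space $\mathcal E$ and a diagonal matrix $Z$ on $\mathcal E$, such that*
$$M=\alpha T'^\dagger ZT,\qquad \|ZT\|\le1,\quad\|Z^\dagger T'\|\le1,\quad\|Z\|\le\alpha.$$
*One* use *of the factorization is a possibly controlled or inverted call to a circuit for $T$, for $T'$, or for computing an entry of $Z$.*

**Lemma 9.** *Let $M$ have $O(1)$ blocks, each equal to $A$, $A^\dagger$, $I$ or $b$ times a known scalar of modulus at most $2$. Then $M$ has an $O(\sqrt s)$-factorization, and each use of it costs $O(1)$ queries.*

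*Proof.* For $A$ itself, take $\alpha=\sqrt s$ and
$$T|j\rangle=\frac1{\sqrt s}\sum_{i\text{ listed for }j}|i,j\rangle,\qquad T'|i\rangle=\frac1{\sqrt s}\sum_{j\text{ listed for }i}|i,j\rangle,\qquad Z|i,j\rangle=\sqrt s\,A_{ij}|i,j\rangle.$$
Then $\|ZT\|$ and $\|Z^\dagger T'\|$ are the largest column and row norms of $A$, which are at most $1$. Any isometry $T$, such as $I$ or $b$, has a $1$-factorization with $T'=Z=I$.

It remains to combine factorizations.

- For the adjoint, exchange $T$ with $T'$ and conjugate $Z$.
- For a multiple $cM$ and any $\alpha'\ge2\alpha$, replace $Z$ by $(c\alpha/\alpha')Z$.
- To add zero rows or columns, send the new coordinates to new basis vectors of $\mathcal E$ on which $Z=0$.
- For a sum of $k$ matrices with the same $\alpha$, stack the isometries with weights $1/\sqrt k$ and take the direct sum of the $Z$'s. This is a $k\alpha$-factorization. □

The following theorem is proved in Section 4.

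**Theorem 10.** *Let $M$ have an $\alpha$-factorization, and let its non-zero singular values be at least $\gamma$, where $0<\gamma\le1$. Let $U$ be a circuit of $m$ instructions. Each instruction is a controlled $R_{\ker M}$, an oracle-free unitary, or a controlled $U_b^{\pm1}$, and $Q$ of them are of the last kind. Then $U$ can be implemented with error $\delta$ by*
$$O\big((\alpha/\gamma)(m+\log(1/\delta))\big)$$
*uses of the factorization and $O(Q)$ further calls to $U_b$.*

## 3 Quantum algorithm for LSR

In this section we prove the upper bounds of Theorems 1 and 2. By rounding up, assume that $\kappa=2^J$. Define
$$H=\begin{bmatrix}I/\kappa&A\\A^\dagger&0\end{bmatrix},\qquad \hat b=\begin{bmatrix}b\\0\end{bmatrix},\qquad N=\sqrt{\kappa^2\|r\|^2+\|x^*\|^2}.$$
The kernel of $H$ is $0\oplus\ker A$. Its other eigenvalues are $1/\kappa$, on $\ker A^\dagger\oplus0$, and $(\kappa^{-1}\pm\sqrt{\kappa^{-2}+4\sigma^2})/2$ for the non-zero singular values $\sigma$ of $A$. All of these have modulus at least $1/(2\kappa)$.

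Since $A^\dagger r=0$ and $x^*\perp\ker A$, the vector $\hat b$ lies in the range of $H$, and $H^+\hat b=(\kappa r,x^*)$. From $\|Ax^*\|\le\|x^*\|\le\kappa\|Ax^*\|$ and $\|Ax^*\|^2+\|r\|^2=1$ we get
$$1\le N\le\kappa.\tag{2}$$

The next observation is from [Dal24]. Write $e_0=(1,0,\dots,0)$.

**Lemma 11.** *Let the non-zero singular values of $B$ be at least $\gamma$, let $c$ lie in the range of $B$, and put $y=B^+c$. For $t>0$, the non-zero singular values of $M=[-c/t,\ B]$ are at least $\gamma$, and*
$$\Pi_{\ker M}e_0=q\cdot(1,y/t),\qquad q=\|\Pi_{\ker M}e_0\|^2=\frac1{1+\|y\|^2/t^2}.$$

*Proof.* The matrix $MM^\dagger=BB^\dagger+cc^\dagger/t^2$ dominates $BB^\dagger$ and has the same range. The kernel of $M$ is the orthogonal sum of the line through $(1,y/t)$ and the space $0\oplus\ker B$, and $e_0$ is orthogonal to the latter. □

Let $V_M$ be the Hadamard test of $R_{\ker M}$ on $e_0$. It makes one controlled reflection and prepares $|0\rangle\Pi_{\ker M}e_0+|1\rangle(I-\Pi_{\ker M})e_0$. Below, each complete run of amplitude amplification or estimation is implemented by a single application of Theorem 10.

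> **Algorithm OptLSR**
>
> **Input:** An $(s,\kappa)$-instance, a number $\chi\ge1$, a precision $\epsilon$ and an integer $m$.
>
> **Output:** A state approximating $x^*/\|x^*\|$ or "failure", and a value $\ell\approx\|x^*\|^2$.
>
> 1. Set $t_0=1$. For $j=1,\dots,J$, let $M_j=[-b/t_{j-1},\ 2^{-j}I,\ A]$. Estimate $q_j=\|\Pi_{\ker M_j}e_0\|^2$ to within $0.01$, with failure probability at most $10^{-3}2^{-(J-j+1)}$. Clip the estimate $\tilde q_j$ to $[1/17,4/5]$, and set $t_j=\max\{1/2,\ t_{j-1}\sqrt{1/\tilde q_j-1}\}$.
> 2. Set $t=t_J$ and $M=[-\hat b/t,\ H]$. Call an outcome of $V_M$ *good* if the first qubit is $0$ and the index is among the last $p$ coordinates.
> 3. Repeat at most $25$ times: apply $V_M$ and a uniformly random number $k<\lceil18\chi\rceil$ of amplification rounds, with implementation error $10^{-4}\epsilon$, and measure whether the outcome is good. Output the first good state, or "failure" if there is none.
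> 4. Estimate the good amplitude $a$ of $V_M$ and the probability $q=\|\Pi_{\ker M}e_0\|^2$ to within $1/m$, each with implementation error $10^{-4}$. Clip $\tilde q$ to $[1/9,1]$, and output $\ell=(t\tilde a/\tilde q)^2$.

We begin with the scale $t$.

**Lemma 12.** *Step 1 makes $O(\sqrt s\,\kappa)$ queries. With probability at least $0.999$, it gives $1/2\le N/t\le2\sqrt2$.*

*Proof.* Let $\nu_j=\|[2^{-j}I,\ A]^+b\|$, so that $\nu_j^2=b^\dagger(AA^\dagger+4^{-j}I)^{-1}b$. Then $\nu_0\in[1/\sqrt2,1]$, $\nu_j/\nu_{j-1}\in[1,2]$ and $N/\nu_J\in[1,\sqrt2]$.

All the estimates are accurate with probability at least $0.999$. In that event we show by induction that $\nu_j/t_j\in[1/2,2]$. This holds for $j=0$. If it holds for $j-1$, then $\nu_j/t_{j-1}\in[1/2,4]$. Lemma 11 then gives $q_j\in[1/17,4/5]$ and $\nu_j=t_{j-1}\sqrt{1/q_j-1}$. An error of $0.01$ changes $q_j$ by at most $17\%$ and $1-q_j$ by at most $5\%$. Hence $t_j/\nu_j\in[0.9,1.13]$, which completes the induction.

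By Lemmas 9 and 11 and Theorem 10, one constant-precision estimate of $q_j$ costs $O(\sqrt s\,2^j)$ queries. The median of $O(J-j+1)$ of them has the required failure probability. Finally, $\sum_j2^j(J-j+1)=O(\kappa)$. □

By Lemma 11, the good component of $V_M$ is exactly $(q/t)x^*$, whatever $t$ is. In the event of Lemma 12,
$$q\ge\frac19,\qquad t\le2N,\qquad \frac{\|x^*\|}{18N}\le a=\frac{q\|x^*\|}{t}\le\frac{N/t}{1+N^2/t^2}\le\frac12.\tag{3}$$

**Lemma 13.** *Step 3 makes $O(\sqrt s\,\kappa(\chi+\log(1/\epsilon)))$ queries. If $N\le\chi\|x^*\|$, it succeeds with probability at least $0.995$, and its output conditioned on success is within trace distance $\epsilon$ of $x^*/\|x^*\|$.*

*Proof.* Each trial has $O(\chi)$ instructions, so Theorem 10 with $\gamma=1/(2\kappa)$ gives the cost.

Suppose first that the reflections in Step 3 are exact. Then every good output is exactly the solution state. By (3) and Theorem 6, the success probability is at least $0.999-(3/4)^{25}>0.998$.

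The implementation changes the joint state of the success flag and the output by at most $0.0025\epsilon$ in trace distance. Conditioning on success increases this distance by a factor of less than $3$. □

**Lemma 14.** *Step 4 makes $O(\sqrt s\,\kappa m)$ queries. With probability at least $0.998$, it gives $|\sqrt\ell-\|x^*\||\le50t/m\le100N/m$.*

*Proof.* Theorems 7 and 10 give the cost. Together with Lemma 12, they show that with probability at least $0.998$ both estimates are accurate and (3) holds. Since $\|x^*\|=ta/q$, we then have
$$\big|\sqrt\ell-\|x^*\|\big|\le\frac{t|\tilde a-a|}{\tilde q}+ta\,\frac{|\tilde q-q|}{q\tilde q}\le\frac{9t}m+\frac{81t}{2m}.\qquad\square$$

**Upper bounds of Theorem 2.** Put $\chi=1+\kappa\tau$, so that $N\le\chi\|x^*\|$. Steps 1–3 give (a). For (b), skip Step 3 and take $m=\lceil300\chi/\epsilon\rceil$. Then $\sqrt\ell$ has relative error at most $\epsilon/3$, so $\ell$ has relative error at most $\epsilon$.

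**Upper bound of Theorem 1.** Take $\chi=\kappa/\epsilon$ and $m=\lceil200\kappa/\epsilon\rceil$, and run Step 3 with precision $\epsilon^2/1000$. Measure all registers other than the output, so that the output is a pure state $\psi$. On failure, output an arbitrary state. The total cost is $O(\sqrt s\,\kappa^2/\epsilon)$ queries.

By (2) and Lemma 14, $|\sqrt\ell-\|x^*\||\le\epsilon/2$. Hence $|\ell-\|x^*\|^2|\le\epsilon\|x^*\|+\epsilon^2/4\le\epsilon(\|x^*\|^2+1)$.

If $\|x^*\|<\epsilon$, then any sufficiently short multiple $\tilde x$ of $\psi$ satisfies (1). Otherwise $N\le\kappa\le\chi\|x^*\|$, and Lemma 13 applies. Let $\tilde x$ be the projection of $x^*$ on $\psi$. Conditioned on success, the infidelity $\|\tilde x-x^*\|^2/\|x^*\|^2$ has mean at most $\epsilon^2/1000$. It therefore exceeds $\epsilon^2$ with probability at most $0.001$. The failure probabilities add up to at most $0.008$.

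The gate counts are given at the end of the next section. Theorem 3 and Corollary 5 are proved in Appendices A and B.

## 4 Quantum algorithm for repeated kernel reflections

In this section we prove Theorem 10. A *transducer* is a unitary $S=\begin{bmatrix}S_{00}&S_{01}\\S_{10}&S_{11}\end{bmatrix}$ on a finite-dimensional space $\mathcal P\oplus\mathcal L$. Its *transfer function* is
$$F(z)=S_{00}+zS_{01}(I-zS_{11})^{-1}S_{10}.$$
For $|z|<1$ and $v=(I-zS_{11})^{-1}S_{10}\psi$, we have $S(\psi,zv)=(F(z)\psi,v)$. Comparing norms gives $\|F(z)\|\le1$. Since $F$ is rational, it has no pole in the closed unit disc.

**Lemma 15.** *Let $M$ be as in Theorem 10, with domain $\mathcal P$, and put $\Gamma=80\alpha/\gamma$. There is a transducer $S$ on $\mathcal P\oplus\mathcal L$, costing $O(1)$ uses of the factorization, such that*

*(i) for each $\psi\in\mathcal P$ there is $v\in\mathcal L$ with $S(\psi,v)=(R_{\ker M}\psi,v)$;*

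*(ii) the non-zero singular values of $I-S_{11}$ are at least $1/\Gamma$.*

*Proof.* Put $\beta=\alpha/\gamma$ and $\mu=1/(32\beta)$, and define $\omega>0$ by $\mu=1/(1+\omega^2)$. Let $\mathcal L=\mathcal E\oplus\mathcal E$ and
$$\mathcal B=\{(v,Zv):v\in\mathcal E\}\subseteq\mathcal L,\qquad \mathcal K=\{(x,\omega Tx,y):x\in\mathcal P,\ T'^\dagger y=0\}\subseteq\mathcal P\oplus\mathcal L.$$
Define $S=(I\oplus R_{\mathcal B})R_{\mathcal K}$. The reflection $R_{\mathcal B}$ is a $2\times2$ reflection controlled by one entry of $Z$. The reflection $R_{\mathcal K}$ is the direct sum of $I-2T'T'^\dagger$ and the reflection about the range of the isometry $x\mapsto\sqrt\mu\,(x,\omega Tx)$. So $S$ costs $O(1)$ uses.

(i) If $M\psi=0$, take $v=\omega(T\psi,ZT\psi)$. Then $v\in\mathcal B$ and $(\psi,v)\in\mathcal K$, so $S$ fixes $(\psi,v)$.

If $\psi=M^\dagger u$, take $y=(\alpha/\omega)T'u$ and $v=(-Z^\dagger y,y)$. Then $v\perp\mathcal B$. Also $(\psi,v)\perp\mathcal K$, because $\psi=\omega T^\dagger Z^\dagger y$ and $y$ lies in the range of $T'$. So $S(\psi,v)=(-\psi,v)$. The general case follows by linearity.

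(ii) Let $\mathcal K_0=\{(Tx,y):x\in\mathcal P,\ T'^\dagger y=0\}$, $\Delta=\Pi_{\mathcal B}-\Pi_{\mathcal K_0}$ and $P=TT^\dagger\oplus0$. The compression of $\Pi_{\mathcal K}$ to $\mathcal L$ is $\Pi_{\mathcal K_0}-\mu P$. Therefore
$$I-S_{11}=2R_{\mathcal B}(\Delta+\mu P).\tag{4}$$

We first bound the gap of $\Delta$. Let $v=(Tx,y)\in\mathcal K_0$ have distance $d$ from $\mathcal B$. The map $(v_1,v_2)\mapsto Zv_1-v_2$ vanishes on $\mathcal B$ and has norm at most $\sqrt2\alpha$. Its composition with $T'^\dagger$ has norm at most $\sqrt2$. Hence
$$\|ZTx-y\|\le\sqrt2\alpha d,\qquad \|Mx\|=\alpha\|T'^\dagger(ZTx-y)\|\le\sqrt2\alpha d.$$
So $x=x_0+x_1$ with $Mx_0=0$ and $\|x_1\|\le\sqrt2\beta d$. The vector $(Tx_0,ZTx_0)$ lies in $\mathcal B\cap\mathcal K_0$, and its distance from $v$ is at most
$$\|(Tx_1,ZTx_1)\|+\|y-ZTx\|\le2\beta d+\sqrt2\alpha d\le4\beta d.$$
Thus every unit $v\in\mathcal K_0$ orthogonal to $\mathcal B\cap\mathcal K_0$ has $d\ge1/(4\beta)=8\mu$. By Jordan's lemma on two projectors, each non-zero eigenvalue of $\Delta$ is $\pm1$, or is $\pm d$ for such a vector $v$. Its modulus is therefore at least $8\mu$.

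Now we add $\mu P$. We have $\ker\Delta=(\mathcal B\cap\mathcal K_0)\oplus\mathcal N$, where $\mathcal N=\mathcal B^\perp\cap\mathcal K_0^\perp$, and $P$ vanishes on $\mathcal N$. Write a unit vector $v\perp\mathcal N$ as $v_0+v_1$, with $v_0\in\mathcal B\cap\mathcal K_0$ and $v_1\perp\ker\Delta$.

If $\|v_1\|\ge1/4$, then $\|(\Delta+\mu P)v\|\ge2\mu-\mu=\mu$.

Otherwise $\|v_0\|\ge0.9$. Since $v_0$ has the form $(Tx,ZTx)$ and $\|ZT\|\le1$, we have $\langle v_0,Pv_0\rangle\ge\|v_0\|^2/2$. Taking the inner product with $v_0/\|v_0\|$ gives
$$\|(\Delta+\mu P)v\|\ge\mu\big(\|v_0\|/2-\|v_1\|\big)\ge\mu/5.$$
By (4), the non-zero singular values of $I-S_{11}$ are at least $2\mu/5=1/\Gamma$. □

**Lemma 16.** *The transfer function of this transducer is holomorphic for $|z-1|<1/\Gamma$. It satisfies $F(1)=R_{\ker M}$, and $\|F(z)\|\le3$ for $|z-1|\le1/(2\Gamma)$.*

*Proof.* A vector fixed by $S_{11}$ is fixed by $S$ and $S^\dagger$. So removing the subspace of these vectors from $\mathcal L$ changes neither $F$ nor property (i). After this, $X=(I-S_{11})^{-1}$ exists and $\|X\|\le\Gamma$. In (i) we must have $v=XS_{10}\psi$, which gives $F(1)=R_{\ker M}$.

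By unitarity, $XS_{10}S_{10}^\dagger X^\dagger=X(I-S_{11}S_{11}^\dagger)X^\dagger=X+X^\dagger-I$. Hence $\|XS_{10}\|^2\le2\Gamma$, and in the same way $\|S_{01}X\|^2\le2\Gamma$. The resolvent identity gives
$$F(z)-F(1)=(z-1)\,S_{01}X\,\big(I-(z-1)XS_{11}\big)^{-1}XS_{10}.$$
The right side is holomorphic for $|z-1|<1/\Gamma$, and has norm at most $2$ for $|z-1|\le1/(2\Gamma)$. □

The next lemma is a form of Low's analytic compilation theorem [Low26, Theorem 1.1]. We include a proof because we need the structure of the circuit.

**Lemma 17.** *Let a transducer $\hat S$ on $\hat{\mathcal P}\oplus\hat{\mathcal L}$ have transfer function $\Phi(z)=\sum_k\Phi_kz^k$, with $U=\Phi(1)$ unitary. Suppose that $\Phi$ has no pole and has norm at most $\Lambda$ on the disc $|z-1|\le\rho$, where $\rho\le1/2$. Then $U$ can be implemented with error $\delta\le1/2$ by $O(\rho^{-1}\log(\Lambda/\delta))$ controlled calls to $\hat S^{\pm1}$.*

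*Proof.* Choose powers of two $w\in[8/\rho,16/\rho)$ and $l$, and put $K=lw$. Let $Y$ be a sum of $l$ independent uniform elements of $\{0,\dots,w-1\}$. Let $Y'$ be independent and uniform in $\{0,\dots,K-1\}$.

A *sweep* acts on $(\mathbb C^{4K}\otimes\hat{\mathcal P})\oplus\hat{\mathcal L}$. At step $i=0,\dots,4K-1$, it applies $\hat S$ to $(|i\rangle\otimes\hat{\mathcal P})\oplus\hat{\mathcal L}$. Its block from slot $i'$ to slot $i$ is $\Phi_{i-i'}$ for $i\ge i'$, and is zero otherwise.

Start in the uniform superposition of all slots, perform a sweep, and project on the uniform superposition of slots $Y,\dots,Y+K-1$. The summands of $Y$ are held in $l$ registers, which are prepared and unprepared by Hadamard gates. This circuit has the block $\tilde U/2$, where
$$\tilde U=\mathbb E\sum_{k\le Y+Y'}\Phi_k.$$

The $i$-th Taylor coefficient of $(U-\Phi(z))/(1-z)$ is $U-\sum_{k\le i}\Phi_k$. So
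$$U-\tilde U=\frac1{2\pi \mathrm i}\oint\frac{U-\Phi(z)}{1-z}\;\mathbb E\big[z^{-Y-Y'}\big]\,\frac{dz}z,$$
and we may integrate over the boundary of $\{|z|\le1\}\cup\{|z-1|\le\rho\}$. On this contour $1\le|z|\le2$ and $|z-1|\ge\rho$. Hence
$$\big|\mathbb E[z^{-Y-Y'}]\big|\le\Big(\frac{2|z|}{w|z-1|}\Big)^l\le\frac{2^{-l}\rho}{|z-1|}.$$
Since $\oint|z-1|^{-2}|dz|=O(1/\rho)$, we obtain $\|U-\tilde U\|=O(\Lambda2^{-l})$.

One round of oblivious amplitude amplification [BCC+15] uses three sweeps or inverse sweeps. It produces the block $(3\tilde U-\tilde U\tilde U^\dagger\tilde U)/2=U+O(\Lambda2^{-l})$. As $U$ is unitary, the error of the whole circuit is $O(\sqrt{\Lambda2^{-l}})$. So $l=O(\log(\Lambda/\delta))$ suffices. □

*Proof of Theorem 10.* Put $K_0=\Gamma(m+\log(1/\delta))$. If $Q>0$, let $D=\lceil K_0/Q\rceil$, and follow each $U_b$ instruction by $D-1$ identities. Call these $D$ instructions a *stretch*. The circuit now has $m'\le3K_0$ instructions, acting on a workspace $\mathcal W$.

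View instruction $j$ as a transducer $S_j$ on $\mathcal W_j\oplus\mathcal L_j$, where $\mathcal W_j$ is a copy of $\mathcal W$. For a controlled reflection, $S_j=(S\otimes I)\oplus I$, with transfer function $F_j=(F\otimes I)\oplus I$. For any other instruction, $\mathcal L_j=0$ and $F_j$ is a constant unitary.

Let $\hat S$ apply all the $S_j$ in direct sum, and then shift cyclically $\mathcal W_0\to\mathcal W_1\to\dots\to\mathcal W_{m'}\to\mathcal W_0$, where $\hat{\mathcal P}=\mathcal W_0$. With $j$ stored in a register, $\hat S$ makes one controlled call to $S$. Each stage feeds the next with one step of delay, so
$$\Phi(z)=z^{m'}F_{m'}(z)\cdots F_1(z).$$
By Lemma 16, $\Phi(1)=U$. On the disc of radius $\rho=1/(2\Gamma)$ about $1$,
$$\|\Phi(z)\|\le(1+\rho)^{m'}3^m=e^{O(m+\log(1/\delta))}.$$
Lemma 17 therefore implements $U$ in $O(K_0)$ steps, each with $O(1)$ uses of the factorization.

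Finally we batch the calls to $U_b$, as in [BJY24]. Any path from an input slot to an output slot spends exactly $D$ consecutive steps in each stretch. Exactly one of these steps has an index divisible by $D$. We may therefore make each stretch's call at all of its positions at those steps, and nowhere at the other steps. The slot-to-slot blocks of the sweep do not change, and Lemma 17 used only these blocks. This leaves $O(1+K_0/D)=O(Q)$ calls. □

**Gate count.** One step of a sweep consists of counter arithmetic, one call to $S$, and the oracle-free instruction selected by $j$. In Algorithm OptLSR, the instructions repeat with constant period. In amplitude estimation they also compare the iteration number with the phase register, and the Fourier transforms can be done outside the simulated circuit.

Each step thus needs $O(1)$ swaps and zero tests on index registers, together with arithmetic and rotations. These need only be accurate to $\delta$ divided by the number of steps, so logarithmically many bits suffice. A step therefore takes $O(\log(n+p)+\mathrm{polylog}(s,\kappa,\chi,1/\epsilon))$ gates. This gives the running times in Theorems 1 and 2.

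## 5 Lower bounds for LSR

Let $s\ge8$ and $\kappa\ge4$, and put $d=s-7$ and $\eta=4/\kappa$. (Rounding $\kappa$ down to a power of two makes all entries below dyadic.) Let $L=\max\{3,\lceil\eta^{-2/3}\rceil\}$ and $n_0=L^3$, so that $1\le n_0\eta^2\le27$.

Let $B$ be the signed vertex-edge incidence matrix of the torus $\mathbb Z_L^3$, and put $G=(BB^T+\eta^2I)^{-1}$. By symmetry, $g=G_{vv}$ and $g'=\|B^TGe_v\|^2$ do not depend on the vertex $v$. Also $g'\le g$, because $GBB^TG\preceq G$.

The eigenvalues of $BB^T$ are $4\sum_{i=1}^3\sin^2(\pi f_i/L)\ge16\|f\|_\infty^2/L^2$, for integer vectors $f\in(-L/2,L/2]^3$. At most $26j^2$ of these vectors have $\|f\|_\infty=j\ge1$. Hence
$$g\le\frac1{n_0\eta^2}+\frac1{L^3}\sum_{1\le j\le L/2}\frac{26L^2}{16}\le2.\tag{5}$$

Take $h$ disjoint copies of the torus, and attach $d$ input bits $z_{v,i}$ to each vertex $v$. Call $z$ *$k$-marked* if it has exactly $k$ ones, all on different tori. Let $C=[I_h\otimes B,\ D_z]$, where column $(v,i)$ of $D_z$ is $z_{v,i}e_v$. Let $u$ be the uniform unit vector on the $hn_0$ vertices, and define
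$$A_1=\frac14\begin{bmatrix}C\\\eta I\end{bmatrix},\qquad A_2=\frac14\begin{bmatrix}\eta I&C\\C^T&-\eta I\end{bmatrix},\qquad b=\begin{bmatrix}u\\0\end{bmatrix}.$$
The vector $b$ and the location oracles do not depend on $z$, and a value query can be answered with $O(1)$ queries to $z$.

**Lemma 18.** *For $k$-marked $z$, both $(A_1,b)$ and $(A_2,b)$ are $(s,\kappa)$-instances. There are $c_1\in[1/243,1]$ and $c_2\in[1/81,1]$, depending only on $\kappa$, with the following properties.*

*(i) $A_1$ has full column rank, and $\|A_1^+b\|^2=c_1\kappa^2k/h$. If $k\ge1$, measuring the solution state gives the position of a one of $z$ with probability at least $1/3$.*

*(ii) $A_2$ is invertible, and $\|A_2^{-1}b\|^2=\kappa^2(1-c_2k/h)$.*

*Proof.* The rows and columns have at most $d+7=s$ potentially non-zero entries. We have $CC^T=I_h\otimes BB^T+\sum_{v\text{ marked}}e_ve_v^T$, so $\|C\|^2\le13$. Moreover
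$$16A_1^TA_1=C^TC+\eta^2I,\qquad 16A_2^2=(CC^T+\eta^2I)\oplus(C^TC+\eta^2I).$$
So all singular values lie in $[1/\kappa,1]$.

Put $y=(CC^T+\eta^2I)^{-1}u$. On an unmarked torus, $y=u/\eta^2$. On a torus marked at $v$, we have $y=u/\eta^2-y_vGe_v$, and reading off coordinate $v$ gives
$$y_v=\frac1{\sqrt{hn_0}\,\eta^2(1+g)}.$$

The solution $A_1^+b=4C^Ty$ vanishes on unmarked tori. On a marked torus, it equals $-4y_vB^TGe_v$ on the edges and $4y_v$ on the marked column, and it is zero elsewhere. This gives (i) with $c_1=(1+g')/(n_0\eta^2(1+g)^2)$ and with probability $1/(1+g')$.

Similarly, $\|A_2^{-1}b\|^2=16u^Ty=\kappa^2(1-ky_v/\sqrt{hn_0})$. This gives (ii) with $c_2=1/(n_0\eta^2(1+g))$. The numerical bounds follow from (5). □

We use two standard facts about queries to $z$. Note that $n_0d=\Theta(s\kappa^2)$.

- *Search.* Locating the one of a $1$-marked string with probability at least $0.1$ takes $\Omega(\sqrt{hn_0d})=\Omega(\kappa\sqrt{sh})$ queries [BBBV97].
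- *Counting.* For $1\le k\le h/2$, distinguishing $k$-marked from $(k+1)$-marked strings takes $\Omega(\kappa\sqrt{skh})$ queries. Indeed, each string of the first kind is one bit flip away from $(h-k)n_0d$ strings of the second kind. Each string of the second kind is one flip away from $k+1$ strings of the first. The adversary bound [Amb02] is the square root of the product of these two numbers.

**Lower bound of Theorem 2(a).** Suppose that $\kappa\tau\ge16$. Use $A_1$ with $k=1$ and $h=\lfloor c_1\kappa^2\tau^2\rfloor\ge1$. Then $\tau\|x^*\|\ge1\ge\|r\|$, so the promise holds. For $\epsilon\le0.1$, measuring the output solves the search problem with probability at least $0.99(1/3-\epsilon)>0.1$. This gives $\Omega(\sqrt s\,\kappa^2\tau)$.

Invertible instances satisfy the promise for every $\tau$, so Theorem 8 supplies the other term. That term dominates, up to a constant, when $\kappa\tau<16$.

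**Lower bound of Theorem 2(b).** Suppose that $\kappa\tau\ge32$. Use $A_1$ with $k=\lfloor1/(4\epsilon)\rfloor$ and $h=\lfloor c_1k\kappa^2\tau^2\rfloor\ge2k$. With either $k$ or $k+1$ marks, $\tau\|x^*\|\ge1\ge\|r\|$. Since $(1+\epsilon)k<(1-\epsilon)(k+1)$, the estimate $\ell$ solves the counting problem. This gives $\Omega(\sqrt s\,\kappa^2\tau/\epsilon)$.

If $\kappa\tau<32$, use $A_2$ with $k=\lfloor1/(400\epsilon)\rfloor$ and $h=2k$. The two values of $\|x^*\|^2$ are at most $\kappa^2$, and they differ by $c_2\kappa^2/(2k)>2\epsilon\kappa^2$. So $\ell$ again solves the counting problem, which gives $\Omega(\sqrt s\,\kappa/\epsilon)$.

**Lower bounds of Theorem 1.** For the state, use $A_1$ with $k=1$ and $h=\lfloor c_1\kappa^2/(100\epsilon^2)\rfloor$. Then $\|x^*\|\ge10\epsilon$, so for $\epsilon\le0.1$ the guarantee (1) implies $\|\tilde x-x^*\|\le\|x^*\|/10$. The output is thus within trace distance $0.1$ of the solution state, and it solves the search problem.

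For the norm, use $A_1$ with $k=\lfloor c_1/(13\epsilon)\rfloor$ and $h=\lceil k\kappa^2\rceil$. With $k$ or $k+1$ marks, $\|x^*\|^2\le2$, so (1) allows an error of at most $3\epsilon$. The two values differ by at least $c_1/(2k)>6\epsilon$, so $\ell$ solves the counting problem.

In both cases the resulting bound is $\Omega(\sqrt s\,\kappa^2/\epsilon)$. This completes the proofs of Theorems 1 and 2.

**Proof of Corollary 4.** Take $A_1\oplus[1]$ with right-hand side $(b,1)/\sqrt2$, $k=1$ and $h=\lceil\kappa^2\rceil$. The last coordinate alone gives squared overlap $1/2$ with the column space. The solution is proportional to $(A_1^+b,1)$, where $\|A_1^+b\|^2\ge1/486$. Measuring it finds the mark with probability at least $1/1461$. At precision $10^{-4}$, a constant number of runs, each checked by one query, therefore solves the search problem. This gives $\Omega(\sqrt s\,\kappa^2)$. □

For $s=8$, these matrices have dimension polynomial in $\kappa$, and they can be block-encoded with constant normalization by $O(1)$ queries. The bound $\Omega(\kappa^2)$ thus holds in the block-encoding model of [CGJ19] too.

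## 6 Concluding remarks

At constant failure probability, the query complexity of sparse LSR is now determined jointly in the sparsity, the condition number, the relative residual and the precision. Two questions remain. We do not know whether the estimate $\xi$ in Theorem 3 can be dispensed with at no cost. We have also not treated the truncated SVD problem of [LZ17], where the subspace to be removed is not a kernel.

## References

[Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 64(4):750–767, 2002.

[ARZ26] S. Apers, J. Roland, and Y. Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013.

[BBBV97] C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26(5):1510–1523, 1997.

[BBHT98] M. Boyer, G. Brassard, P. Høyer, and A. Tapp. Tight bounds on quantum searching. *Fortschr. Phys.*, 46:493–505, 1998.

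[BCC+15] D. Berry, A. Childs, R. Cleve, R. Kothari, and R. Somma. Simulating Hamiltonian dynamics with a truncated Taylor series. *Phys. Rev. Lett.*, 114:090502, 2015.

[BHK26] C. Bravo-Prieto, A. Harrow, and R. Kothari. An optimal quantum linear systems algorithm. arXiv:2609.35660.

[BHMT02] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 305:53–74, 2002.

[Bjö67] Å. Björck. Iterative refinement of linear least squares solutions I. *BIT*, 7:257–278, 1967.

[BJY24] A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. *Quantum*, 8:1444, 2024.

[BRSL26] D. Berry, A. Rawat, S. Simon, and G. H. Low. Root-sparsity scaling for Hamiltonian simulation, differential equations and linear-system solvers. arXiv:2610.02939.

[CAS+22] P. Costa, D. An, Y. Sanders, Y. Su, R. Babbush, and D. Berry. Optimal scaling quantum linear-systems solver via discrete adiabatic theorem. *PRX Quantum*, 3:040303, 2022.

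[CGJ19] S. Chakraborty, A. Gilyén, and S. Jeffery. The power of block-encoded matrix powers. In *ICALP*, 2019. Numbering as in arXiv:1804.01973.

[CGWZ26] B. Chen, M. Gao, X. Wang, and S. Zhou. Optimal query complexity for ground-state preparation. arXiv:2609.35668.

[Dal24] A. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086.

[GJL26] M. Gao, Z. Ji, and C. Liu. Simultaneously query-optimal quantum linear-system algorithm. arXiv:2609.33686.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In *STOC*, 2019. Numbering as in arXiv:1806.01838.

[HHL09] A. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.*, 103:150502, 2009.

[JSWdW26] S. Jeffery, R. Somma, F. Witteveen, and R. de Wolf. Optimal ground-state preparation with a guiding state. arXiv:2609.38091.

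[Low26] G. H. Low. Multivariate quantum signal processing. arXiv:2610.01125.

[LS24] G. H. Low and Y. Su. Quantum linear system algorithm with optimal queries to initial state preparation. arXiv:2410.18178.

[LZ17] Y. Liu and S. Zhang. Fast quantum algorithms for least squares regression and statistic leverage scores. *Theoret. Comput. Sci.*, 657:38–47, 2017.

[Pat26] D. Patel. Optimal joint lower bound for sparse quantum linear system solvers. arXiv:2609.22445.

[WBL12] N. Wiebe, D. Braun, and S. Lloyd. Quantum algorithm for data fitting. *Phys. Rev. Lett.*, 109:050505, 2012.

[Wed73] P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 13:217–232, 1973.

## A Reducing the number of queries to $b$

Here we prove Theorem 3. The main step applies Theorem 10 twice.

**Lemma 19.** *Let $1\le t\le\kappa$ and $M=[-\hat b/t,\ H]$. Consider a circuit of $m$ instructions, each a controlled $R_{\ker M}$ or an oracle-free unitary, and put $m'=m+\log(1/\delta)$. The circuit can be implemented with error $\delta$ by $O(\sqrt s\,\kappa m')$ queries to $A$ and $O(\kappa m'/t)$ queries to $b$.*

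*Proof.* Let $M_0=[-I/t,\ H]$ and $R_0=R_{\ker M_0}$. The singular values of $M_0$ are at least $1/t$, and its factorization does not involve $b$. Let $W$ be the isometry $(c,v)\mapsto(c\hat b,v)$, so that $M=M_0W$. Define $M'=(W-R_0W)/2$. Since $(I-R_0)/2=M_0^\dagger(H^2+t^{-2}I)^{-1}M_0$ is a projector,
$$M'^\dagger M'=M^\dagger(H^2+t^{-2}I)^{-1}M.$$
Thus $\ker M'=\ker M$. By Lemma 11 with $B=(H^2+t^{-2}I)^{-1/2}H$, the non-zero singular values of $M'$ are at least $(1+4\kappa^2/t^2)^{-1/2}\ge t/(3\kappa)$.

The matrix $M'$ is a combination of two isometries. By the proof of Lemma 9, it has an $O(1)$-factorization, each use of which makes $O(1)$ calls to $R_0$ and $U_b$. So Theorem 10 for $M'$ gives a circuit with error $\delta/2$ and with $O(\kappa m'/t)$ calls to $R_0$ and $U_b$.

Now apply Theorem 10 for $M_0$ to this circuit, again with error $\delta/2$. The number of calls to $U_b$ grows by a constant factor. The number of queries to $A$ is $O(\sqrt s\,t(\kappa m'/t+\log(1/\delta)))=O(\sqrt s\,\kappa m')$. □

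*Proof of Theorem 3.* Put $\chi=1+\kappa\tau$, so that $1\le N\le\min\{\chi\xi,\kappa\}$. We omit Step 1 of Algorithm OptLSR and choose $t\in[N,\kappa]$ directly. For any such $t$, we have $q\ge1/2$ and $\xi/(4t)\le a\le1/2$.

For (b), take $t=\min\{\chi\xi,\kappa\}$ and $m=\lceil300t/(\epsilon\xi)\rceil$. The error bound $50t/m$ of Lemma 14 still holds, and it is at most $\epsilon\|x^*\|/3$. Lemma 19 gives both query counts.

For (a), put $m=\chi+\log(1/\epsilon)$. If $m\xi\le\kappa$, take $t=m\xi$. Then $a\ge1/(4m)$, so Step 3 works with $m$ in place of $\chi$. By Lemma 19, it makes $O(\sqrt s\,\kappa m)$ queries to $A$ and $O(\kappa/\xi)$ queries to $b$.

If $m\xi>\kappa$, we prepare a ridge solution and then correct it, as in [GJL26]. Let $\Pi$ be the projector onto $\ker[A^\dagger,\ -I/\kappa]=\{(y,\kappa A^\dagger y)\}$. Its lower right block is
$$E=\kappa^2A^\dagger(I+\kappa^2AA^\dagger)^{-1}A,$$
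whose non-zero eigenvalues lie in $[1/2,1]$. The second component of $\Pi(b,0)$ is $\kappa A^\dagger(I+\kappa^2AA^\dagger)^{-1}b=Ex^*/\kappa$, and its norm lies in $[\xi/(4\kappa),1/2]$. By Theorem 6, $O(\kappa/\xi)=O(m)$ calls to $2\Pi-I$ and $U_b$ prepare the state proportional to $Ex^*$ exactly, with constant heralded probability.

By [GSLW19, Theorem 41], a block encoding of a matrix with non-zero singular values in $[1/2,1]$ gives one of a quarter of its pseudoinverse, to error $\delta$, with $O(\log(1/\delta))$ calls. Apply this to $E$, with $\delta$ a small constant times $\epsilon$. Since $E^+Ex^*=x^*$, we obtain the solution state to error $O(\delta)$ with constant probability.

Implement these circuits by Theorem 10, with $\gamma=1/\kappa$, $Q=O(\kappa/\xi)$ and error $\delta$, and repeat a constant number of times. This gives the stated counts. □

These numbers of queries to $b$ are optimal already for invertible systems with $2\le\|x^*\|\le\kappa/2$. For (a) this is known [LS24][GJL26]. For (b), take $A=\mathrm{diag}(1,1/\kappa)$ and let $U_b$ be the rotation by $\theta$, so that $\|x^*\|^2=1+(\kappa^2-1)\sin^2\theta$. For small $\epsilon$, a change of $O(\epsilon\|x^*\|/\kappa)$ in $\theta$ multiplies this value by $1+3\epsilon$. The hybrid argument [BBBV97] then gives $\Omega(\kappa/(\epsilon\|x^*\|))$ queries.

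## B Applications

Here we prove Corollary 5. For ridge regression, put $A'=\frac1{\sqrt2}\begin{bmatrix}A\\\sqrt\lambda I\end{bmatrix}$. Its singular values lie in $[\sqrt{\lambda/2},1]$, and $A'^+(b,0)$ is $\sqrt2$ times the ridge solution. Algorithm OptLSR accesses its matrix only through a factorization, which Lemma 9 provides. So Theorem 1 with $\kappa=\sqrt{2/\lambda}$ gives the upper bound. The instance $(A_1,b)$ of Section 5 is the ridge problem for $(C/4,u)$ with $\lambda=\kappa^{-2}$, which gives the lower bound.

The $i$-th leverage score of $A$ equals $1-\|\Pi_{\ker A^\dagger}e_i\|^2$. Theorem 7 estimates it to within $\epsilon$ with $O(1/\epsilon)$ reflections about $\ker A^\dagger$. By Theorem 10, these cost $O(\sqrt s\,\kappa/\epsilon)$ queries in total. □
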